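# Lipschitzian Solution Sets of Nonmonotone Variational Inequalities over Perturbed Polyhedra

Claude

*Autonomous unpublished manuscript*

This paper determines when the solution set of a linear variational inequality, which need be neither monotone nor uniquely solvable, is a Lipschitzian multifunction of the right-hand side of its constraints. We assume that the range of the matrix $M$ of the problem and the constraint normals together span $\mathbb R^n$, and that the right-hand side varies in a convex set of feasible values that permits all translations of the polyhedron. The solution set is then Lipschitzian for every constant term if and only if the sections of $M$ have determinants of one nonzero sign in those faces whose parallel subspaces meet $\ker M^T$ only at the origin. Inner semicontinuity is equivalent to this, and so is the property that almost every constant term gives at most one solution for each of the right-hand sides. A mean value inclusion yields the least Lipschitz constant. If all feasible right-hand sides are allowed, the condition holds exactly when $M^Tx$ is constant on each solution set of the transposed problem. Sufficiency extends to nonlinear problems whose function takes its values in a fixed subspace.

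*Key words:* variational inequality; sensitivity; coherent orientation; nonunique solutions; Lipschitzian multifunction; adequate matrix

*MSC subject classification:* Primary: 90C31; Secondary: 49J40, 49J53, 90C33

---

**1. Introduction.** Our subject is the set $X(u,w)$ of all solutions of

$$0\in Mx-w+N_{S(u)}(x), \tag{1}$$

where $M$ is an $n\times n$ matrix, $w\in\mathbb R^n$, and $N_{S(u)}(x)$ is the normal cone at $x$ to

$$S(u)=\{x\in\mathbb R^n\mid Ax\le u\}. \tag{2}$$

The $m\times n$ matrix $A$ is fixed, and $\operatorname{dom}S$ is the set of $u$ for which $S(u)\neq\emptyset$.

Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $T^\circ$ is the polar of a cone $T$. A multifunction $G$ is *Lipschitzian* on a set $D$, with constant $\kappa$, if $G(p)\subset G(p')+\kappa\|p-p'\|\mathbb B$ for all $p,p'\in D$. Its values on $D$ are then either all empty or all nonempty. It is *inner semicontinuous* on $D$ if $\operatorname{dist}(x,G(p'))\to0$ whenever $p\in D$, $x\in G(p)$, and $p'\to p$ in $D$. The *section* of $M$ in a subspace $H$ is $E^TME$, where the columns of $E$ are an orthonormal basis of $H$. For $H=\{0\}$ its determinant is 1.

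We ask for which $M$ the multifunction $X(\cdot,w)$ is Lipschitzian, for every $w$, on a given set of right-hand sides. Two kinds of sufficient condition are known.

The first kind produces a unique solution. Robinson [13] proved that, for fixed $u$, (1) has a unique Lipschitzian solution for all $w$ exactly when the sections of $M$ in the faces of $S(u)$ have determinants of one nonzero sign; see also Ralph [12]. Lu and Robinson [10] allowed $u$ to move in a convex set and characterized local uniqueness by a sign condition on the faces that then occur. Dontchev and Rockafellar [3], Gowda and Sznajder [5], and Ioffe [8] showed that Lipschitzian behavior under *all* changes of $w$ forces uniqueness. Translating $S(u)$ amounts to changing $w$ by an element of the range of $M$. Thus our question leads beyond uniqueness only when $M$ is singular.

The second kind allows many solutions but requires monotonicity. Mangasarian and Shiau [11] treated linear programs, and Klatte and Thiere [9] convex quadratic programs. Robinson [14] showed that the monotone matrices giving Lipschitzian solution sets for all systems of constraints are precisely the cocoercive ones. Han and Pang [6] study continuous selections, with emphasis on monotone problems. Without monotonicity there are pointwise tests in terms of coderivatives and cones, such as those of Yao and Yang [16] for constant terms restricted to a set. We know of no determinantal characterization that allows nonunique solutions.

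We show that both kinds of result come from one condition: *impose the sign condition of [13] only on the faces whose parallel subspaces meet $\ker M^T$ trivially.* Suppose that $\operatorname{range}M+\operatorname{range}A^T=\mathbb R^n$; otherwise (1) is unsolvable for almost every $w$. Let $U\subset\operatorname{dom}S$ be convex, with $U+\operatorname{range}A=U$. Then the condition, applied to the sets $S(u)$ for $u\in U$, is necessary and sufficient for every $X(\cdot,w)$ to be Lipschitzian on $U$ (Corollary 4.1). It also forces uniqueness for all $w$ outside finitely many proper subspaces. On those subspaces the solution sets can be nonconvex and unbounded.

Theorem 4.1 is a version for arbitrary convex $U$, in which $w$ also moves along a subspace, and it gives the least Lipschitz constant. Our necessity statements concern entire solution sets and open sets of constant terms. We claim no necessity for a single $w$ or near a single solution, so they complement the local theorem of [10].

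Section 2 proves an inequality for pairs of nested faces. Section 3 derives from it a mean value inclusion and generic uniqueness. Section 4 establishes necessity and relates the condition to the transposed problem. Section 5 treats nonlinear problems.

**2. Active sets and transversal faces.** We describe faces by active sets, as in [10, Section 2]. Let $a_1,\dots,a_m$ be the rows of $A$, and for $I\subset\{1,\dots,m\}$ put

$$H_I=\ker A_I,\qquad N_I=\operatorname{pos}\{a_i\mid i\in I\},\qquad F(I,u)=\{x\in S(u)\mid A_Ix=u_I\}.$$

Let $\mathcal J(u)$ be the collection of active sets of points of $S(u)$. The sets $F(I,u)$, $I\in\mathcal J(u)$, are the nonempty faces of $S(u)$. Such a face is parallel to $H_I$, its relative interior consists of the points with active set $I$, and the normal cone at those points is $N_I$. A vector in $\operatorname{ri}N_I$ attains its maximum over $S(u)$ exactly on $F(I,u)$. The minimal faces are translates of $\ker A$.

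For $J\subset I$ in $\mathcal J(u)$, the tangent cone to $F(J,u)$ at a point with active set $I$, and its polar, are

$$T(J,I)=\{h\mid A_Jh=0,\ A_Ih\le0\},\qquad T(J,I)^\circ=H_J^\perp+N_I.$$

The first spans $H_J$ and has lineality space $H_I$; the second spans $H_I^\perp$. For $h\in T(J,I)$ put $I[h]=\{i\in I\mid\langle a_i,h\rangle=0\}$. This is the active set after a short step in the direction $h$, so it belongs to $\mathcal J(u)$. It equals $J$ exactly when $h\in\operatorname{ri}T(J,I)$.

Let $\sigma(I)$ be the sign of the determinant of the section of $M$ in $H_I$. It is the same for $M^T$, and it can be computed in any basis of $H_I$. If $H_J=H_I\oplus\mathbb Rh$, and if either $Mh$ or $M^Th$ is orthogonal to $H_I$, then block triangularity gives

$$\sigma(J)=\sigma(I)\operatorname{sgn}\langle h,Mh\rangle. \tag{3}$$

From now on $V$ is a subspace containing $\operatorname{range}M$, and $K=V^\perp$, so that $M^T$ vanishes on $K$. The main case is $V=\operatorname{range}M$, $K=\ker M^T$. We assume throughout that

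$$K\cap\ker A=\{0\}. \tag{4}$$

Call $I$ *transversal* if $H_I\cap K=\{0\}$, or equivalently $V+H_I^\perp=\mathbb R^n$. Supersets of transversal sets are transversal, and by (4) so are the active sets of minimal faces. For $J\in\mathcal J(u)$, say that $M$ is *coherent on* $F(J,u)$ if $\sigma(E)$ has one nonzero value for all transversal $E\in\mathcal J(u)$ with $E\supset J$.

EXAMPLE 2.1 Let $S(u)=\{x\in\mathbb R^2\mid -x\le u\}$ and

$$M=\begin{bmatrix}1&-1\\0&0\end{bmatrix},\qquad V=\operatorname{range}M.$$

This matrix is not monotone. The transversal sets are $\{2\}$ and $\{1,2\}$, both with sign $+1$, so $M$ is coherent on $S(u)$. If $w_2=0$ then

$$X(u,w)=\{x\mid x_2\ge-u_2,\ x_1=\max\{-u_1,\,x_2+w_1\}\},$$

which is Lipschitzian in $u$ and is nonconvex for some $u$. If $w_2<0$ only the point with $x_2=-u_2$ remains, and if $w_2>0$ there is no solution.

The transposed matrix has the same principal minors. For it, however, $\{1\}$ is transversal and has sign $0$. Its problem with $w=0$ is solvable only when $u_1\ge0$.

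Call $\delta\in\mathbb R^m$ *compatible* with $u$ if $A_Ip=\delta_I$ is solvable for each $I\in\mathcal J(u)$. When this system is solvable and $\sigma(I)\ne0$, let $d_I(\delta,v)$ be the unique $d$ with

$$A_Id=\delta_I,\qquad Md-v\perp H_I. \tag{5}$$

This is the velocity of a solution that stays on the face $I$ while $(u,w)$ moves with velocity $(\delta,v)$. The next proposition lets the transversal faces control all the others.

PROPOSITION 2.1 *Let $\delta$ be compatible with $u$, let $v\in V$, and let $J_0\subset I_0$ belong to $\mathcal J(u)$. Suppose that $M$ is coherent on $F(J_0,u)$ and that*

$$y\in T(J_0,I_0),\qquad c+M^Ty\in T(J_0,I_0)^\circ,\qquad A_{I_0}p=\delta_{I_0}.$$

*Then there is a transversal $E\in\mathcal J(u)$ with $E\supset J_0$ such that*

$$\langle c,d_E(\delta,v)\rangle\le\langle c+M^Ty,p\rangle-\langle y,v\rangle. \tag{6}$$

PROOF. Let $\mu$ be the least value of the left side of (6) over all such $E$. Call a triple $(J,I,y)$ *admissible* if $J,I\in\mathcal J(u)$, $J_0\subset J\subset I$, $y\in T(J,I)$, and $c+M^Ty\in T(J,I)^\circ$. Define its *value* to be the right side of (6), for any $p$ with $A_Ip=\delta_I$. The choice of $p$ is immaterial because $c+M^Ty\perp H_I$.

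Suppose that some admissible triple has value less than $\mu$. Among these triples choose one with $\dim H_J$ least and, subject to that, $\dim H_I$ greatest. Fix this $J$ and $I$, write $T=T(J,I)$, and call $y$ *bad* if $(J,I,y)$ is admissible with value less than $\mu$.

*Step 1: every bad $y$ satisfies*

$$y\in\operatorname{ri}T,\qquad c+M^Ty\in\operatorname{ri}T^\circ. \tag{7}$$

If the first relation fails, $(I[y],I,y)$ is admissible with the same value, contrary to the choice of $J$. If the second fails, some $h\in T\setminus H_I$ is orthogonal to $c+M^Ty$. As $T(J,I[h])=T+\mathbb Rh$, the triple $(J,I[h],y)$ is admissible with the same value, contrary to the choice of $I$.

*Step 2: $J$ is transversal.* Suppose that $0\ne k\in K\cap H_J$, and let $y$ be bad. Adding a multiple of $k$ to $y$ changes neither $M^Ty$ nor $\langle y,v\rangle$. If $k\notin H_I$, the line $y+\mathbb Rk$ meets the relative boundary of $T$ at a bad point, which contradicts (7). So $k\in H_I$.

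By (4), after changing the sign of $k$ if necessary, $\langle a_i,k\rangle>0$ for some $i$. Start at a point with active set $I$ and move along $k$ until a new constraint becomes active. The resulting active set $I'$ properly contains $I$, and $\langle a_i,k\rangle>0$ for $i\in I'\setminus I$. Put

$$y'=y-\Big(\max_{i\in I'\setminus I}\frac{\langle a_i,y\rangle}{\langle a_i,k\rangle}\Big)k.$$

Then $y'\in T(J,I')$, and $J':=I'[y']$ contains an index of $I'\setminus I$. Hence $k\notin H_{J'}$ and $\dim H_{J'}<\dim H_J$. Since $T(J',I')\subset T$, the triple $(J',I',y')$ is admissible. A solution of $A_{I'}p=\delta_{I'}$ serves for $I$ as well, so the value has not changed. This contradicts the choice of $J$.

*Step 3.* We now have $\sigma(J)=\sigma(I)\neq0$. Let $y$ be bad. If $I=J$, computing the value with $p=d_J(\delta,v)$ gives $\langle c,d_J(\delta,v)\rangle\ge\mu$ by (5). So $I\ne J$. As $\sigma(I)\ne0$, the subspace

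$$Y=\{h\in H_J\mid M^Th\perp H_I\}$$

is a nonzero complement of $H_I$ in $H_J$. Fix $p$ with $A_Ip=\delta_I$ and put $\ell(h)=\langle h,Mp-v\rangle$.

Take any $h\in Y$ with $\ell(h)\le0$. For $s\geq0$, the point $y+sh$ is bad whenever $(J,I,y+sh)$ is admissible. There is no largest such $s$, because of (7) and the inclusions $h\in\operatorname{span}T$ and $M^Th\in\operatorname{span}T^\circ$. The admissible $s$ form a closed interval, so every $s\ge0$ is admissible. Therefore

$$h\in T,\qquad M^Th\in T^\circ. \tag{8}$$

If $\dim Y\ge2$, choose $h\ne0$ with $\ell(h)=0$. Then (8) gives $\pm h\in T$, so $h\in H_I\cap Y=\{0\}$, which is false. If $\dim Y=1$, choose $h\ne0$ with $\ell(h)\le0$. Then (8) gives $\langle h,Mh\rangle\le0$, which contradicts (3). $\square$

COROLLARY 2.1 *Let $J\subset I$ belong to $\mathcal J(u)$, and let $M$ be coherent on $F(J,u)$. If $y\in T(J,I)$ and $M^Ty\in T(J,I)^\circ$, then $y\in K$.*

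PROOF. Take $c=0$, $\delta=0$, and $p=0$ in (6). Then $\langle y,v\rangle\le0$ for every $v\in V$. $\square$

For $K=\{0\}$ this conclusion is the critical face condition of [3]. Induction by passage to faces and to tangent cones is also used, in that nonsingular setting, by Ioffe [8]. The additional features here are the motion along $K$ in Step 2 and the quantitative form (6).

**3. Solution sets under perturbation.** Fix a convex set $U\subset\operatorname{dom}S$ and an open set $W\subset\mathbb R^n$ with $W+V=W$. Let $\mathcal B$ consist of the transversal sets $I\in\bigcup_{u\in U}\mathcal J(u)$ for which $N_I$ meets $W$. Our determinantal condition on a matrix $M$ with range in $V$ is

$$\sigma(I)\ \text{has the same nonzero value for all } I\in\mathcal B. \tag{D}$$

Under (D), $M$ is coherent on $F(J,u)$ whenever $u\in U$, $J\in\mathcal J(u)$, and $N_J$ meets $W$.

For $W=\mathbb R^n$ all transversal faces are tested. If instead $W$ is the sum of $V$ and a sufficiently small open ball about $w_0$, only those with $w_0\in V+N_I$ are tested. These play the role of the spanning sets of [10].

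Given $u$ and $u+\delta$ in $U$, write $u_t=u+t\delta$. Call $I$ *persistent* if $I\in\mathcal J(u_t)$ for at least two values of $t\in[0,1]$. For such $I$, subtracting two points with active set $I$ shows that $A_Ip=\delta_I$ is solvable. For all but finitely many $t$, every member of $\mathcal J(u_t)$ is persistent, and then $\delta$ is compatible with $u_t$.

For use in Section 5, we prove the basic estimate for a $C^1$ function $f$ from an open set $O\subset\mathbb R^n$ into $V$. Let $X_f(u,w)$ be the set of $x\in O$ with $w\in f(x)+N_{S(u)}(x)$, and let $d_I(x;\delta,v)$ be defined by (5) with $M=df(x)$. Step 2 of the proof is the proximal aiming construction of Clarke, Ledyaev, Stern, and Wolenski [1, Chapter 4].

PROPOSITION 3.1 *Suppose that $df(x)$ satisfies (D) for each $x\in O$. Let $u,u+\delta\in U$, $w\in W$, $v\in V$, and $x_0\in X_f(u,w)$. Let $Q$ be a compact convex set containing $d_I(x;\delta,v)$ for all $x\in O$ and all persistent $I\in\mathcal B$, and suppose that $x_0+sQ\subset O$ for $0\le s\le1$. Then $X_f(u+\delta,w+v)$ meets $x_0+Q$.*

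PROOF. Choose a compact set $C\subset O$ whose interior contains $x_0$ and all the sets $x_0+sQ$. Define

$$\Gamma=\{(t,x,z)\in[0,1]\times C\times\mathbb R^n\mid x\in X_f(u_t,z)\}.$$

This set is closed, being the union over all $I$ of the sets defined by $x\in F(I,u_t)$ and $z-f(x)\in N_I$.

*Step 1.* Let $\gamma=(t,x,z)\in\Gamma$, with $t<1$, $x\in\operatorname{int}C$, and $z\in W$, be a nearest point of $\Gamma$ to $\gamma+(\tau,c,y)$. We show that

$$\tau+\langle c,d\rangle+\langle y,v\rangle\le0\quad\text{for some }d\in Q. \tag{9}$$

The vector $(\tau,c,y)$ has a nonpositive inner product with the initial velocity of any curve that starts at $\gamma$ and stays in $\Gamma$. Write $M=df(x)$ and $\nu=z-f(x)$, and let $I_0$ be the active set at $x$ in $S(u_t)$. Then $\nu\in N_{I_0}\cap W$.

The polyhedron $P=\{p\mid A_{I_0}p\le\delta_{I_0}\}$ contains $(x_1-x)/(1-t)$ for every $x_1\in S(u_1)$, and $\langle\nu,\cdot\rangle$ is bounded above on it. Let $P^*$ be the set of maximizers. For $p\in P^*$, let $I(p)\subset I_0$ be the active set of $p$ in $P$. Then $\nu\in N_{I(p)}$, and for small $\epsilon>0$ the point $x+\epsilon p$ belongs to $S(u_{t+\epsilon})$ with active set $I(p)$. Hence the curve $(t+\epsilon,\,x+\epsilon p,\,f(x+\epsilon p)+\nu)$ lies in $\Gamma$, and

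$$\tau+\langle c+M^Ty,p\rangle\le0\qquad(p\in P^*). \tag{10}$$

Let $J$ be the active set on $\operatorname{ri}P^*$. The curves $(t,x,z+\epsilon a_i)$, for $i\in I_0$, and $(t,x,z-\epsilon\nu)$ also lie in $\Gamma$. Thus $A_{I_0}y\le0$ and $\langle\nu,y\rangle\ge0$. It follows that $P^*+y\subset P^*$, so $A_Jy=0$.

By (10), $\langle c+M^Ty,\cdot\rangle$ attains a maximum over $P^*$, say at $p$. Put $I=I(p)$. The tangent cone to $P^*$ at $p$ is $T(J,I)$, so

$$y\in T(J,I),\qquad c+M^Ty\in T(J,I)^\circ,\qquad A_Ip=\delta_I.$$

Choose $\epsilon>0$ so small that $J,I\in\mathcal J(u_{t+\epsilon})$, and such that every member of that collection is persistent. As $\nu\in N_J\cap W$, Proposition 2.1 applies at $u_{t+\epsilon}$ and supplies a persistent $E\in\mathcal B$. Combining (6) and (10) gives (9), with $d=d_E(x;\delta,v)$. In particular, taking $\gamma=(0,x_0,w)$ and $(\tau,c,y)=0$ shows that $Q\ne\emptyset$.

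*Step 2.* Put

$$D(r)=\{r\}\times(x_0+rQ)\times\{w+rv\},\qquad \beta=\max_{d\in Q}\|(1,d,v)\|^2.$$

Fix $s\in(0,1)$. Let $l$ be so large that each $(t,x,z)$ within distance $(\beta/l)^{1/2}$ of $\bigcup_{0\le r\le s}D(r)$ has $t<1$, $x\in\operatorname{int}C$, and $z\in W$. Write $\eta=s/l$.

Starting from $\zeta_0=(0,x_0,w)$, we construct points $\zeta_j\in D(j\eta)$ with $\operatorname{dist}(\zeta_j,\Gamma)^2\le j\beta\eta^2$, for $j\le l$. Given $\zeta_j$ with $j<l$, let $\gamma_j$ be a nearest point of $\Gamma$. Step 1 supplies $d\in Q$ with $\langle\zeta_j-\gamma_j,(1,d,v)\rangle\le0$. The point $\zeta_{j+1}=\zeta_j+\eta(1,d,v)$ lies in $D((j+1)\eta)$ because $Q$ is convex, and

$$\|\zeta_{j+1}-\gamma_j\|^2\le\|\zeta_j-\gamma_j\|^2+\beta\eta^2.$$

Letting $l\to\infty$ shows that the compact set $D(s)$ meets $\Gamma$. Letting $s\to1$ shows the same for $D(1)$. $\square$

Return to (1). Under (D), define

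$$\kappa=\sup\left\{\frac{\|d_I(u'-u,v)\|}{\|(u'-u,v)\|}\ \middle|\ \begin{array}{l}u,u'\in U,\ v\in V,\ (u'-u,v)\ne0,\\ I\in\mathcal B\cap\mathcal J(u)\cap\mathcal J(u')\end{array}\right\}, \tag{11}$$

with $\sup\emptyset=0$. Let $\kappa_0$ be the same supremum with $v=0$. Both numbers are finite, since the $d_I$ are finitely many linear maps.

THEOREM 3.1 *Assume (4) and (D), and let $w\in W$.*

*(i) If $u,u+\delta\in U$, $v\in V$, and $x\in X(u,w)$, then $X(u+\delta,w+v)$ meets*

$$x+\operatorname{conv}\{d_I(\delta,v)\mid I\in\mathcal B,\ I\text{ persistent}\}.$$

*(ii) $X$ is Lipschitzian on $U\times(w+V)$ with constant $\kappa$, and $X(\cdot,w)$ is Lipschitzian on $U$ with constant $\kappa_0$.*

*(iii) For $u\in U$, $X(u,w)$ is nonempty if and only if $w\in V+\operatorname{pos}\{a_1,\dots,a_m\}$.*

PROOF. Part (i) is Proposition 3.1 with $f(x)=Mx$. If $I$ is active at both $t$ and $t'\neq t$, then $(t'-t)(\delta,v)$ is one of the pairs in (11). Thus (i) implies (ii).

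In (iii), necessity is immediate. Conversely, suppose that $\nu\in w+V$ is a nonnegative combination of the $a_i$. Let $x$ maximize $\langle\nu,\cdot\rangle$ over $S(u)$. Then $x\in X(u,Mx+\nu)$ and $Mx+\nu\in w+V$, so (ii) shows that $X(u,w)\ne\emptyset$. $\square$

We next locate the nonunique solutions. Let $Z$ be the union of the subspaces $V+H_I^\perp$ over all nontransversal $I\subset\{1,\dots,m\}$. Each of these subspaces is proper, and $Z+V=Z$. In Example 2.1, $Z$ is the line $w_2=0$.

THEOREM 3.2 *Assume (4) and (D). If $u\in U$ and $w\in W\setminus Z$, then (1) has at most one solution.*

PROOF. Suppose that a solution exists. Let $\Pi$ be the projector on $S(u)$, and let $L(z)=M\Pi(z)+z-\Pi(z)$ be the normal map. The solutions of (1) correspond bijectively to the points of $L^{-1}(w)$. The $n$-dimensional cells $C_I=F(I,u)+N_I$, $I\in\mathcal J(u)$, subdivide $\mathbb R^n$. On $C_I$ the map $L$ is affine, with determinant of sign $\sigma(I)$ [13, Section 2].

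Consider the convex set $\Lambda=\{\lambda w+v\mid\lambda>0,\ v\in V\}$. If $L(C_I)$ meets $\Lambda$, then $w\in V+N_I$. As $w\in W\setminus Z$, this implies $I\in\mathcal B$. Therefore points of $\Lambda$ have finite preimages, and segments in $\Lambda$ have bounded preimages.

We use the standard properties of Brouwer degree [4, Section 2.1]. At each point of $L^{-1}(\Lambda)$, all adjacent cells have the common sign $\sigma$ of (D). Counting the preimages of a nearby regular value in the image shows that the local index there is a positive multiple of $\sigma$. The sum of the indices over a fiber is constant on $\Lambda$, by homotopy invariance. So it suffices to find a point of $\Lambda$ whose only preimage is interior to a cell.

Since (1) is solvable, $w\in V+N_G$ for the active set $G$ of some minimal face. Write $w=v+\sum_{i\in G}\lambda_ia_i$ with $v\in V$ and $\lambda_i\ge0$. A nonzero vector supporting the cone $V+N_G$ at $w$ would lie in $K$ and would be orthogonal to each $a_i$ with $\lambda_i>0$. That would put $w$ in $Z$. Hence $w$ is interior to the cone, and so $w\in V+\operatorname{ri}N_G$ [15, Corollary 6.6.2]. Choose $w^*\in(w+V)\cap\operatorname{ri}N_G$. Then $sw^*\in\Lambda$ for all $s>0$.

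Suppose that $sw^*\in L(C_I)$ for arbitrarily large $s$. Then $I\in\mathcal B$, and the corresponding solutions are $x^0+sd$, where $x^0=d_I(u,0)$ and $d=d_I(0,w^*)$. Their feasibility gives $Ad\le0$. Let $I'\supset I$ be the active set of a maximizer of $\langle w^*,\cdot\rangle$ on $F(I,u)$. Then

$$d\in T(I,I'),\qquad Md\in w^*+H_I^\perp\subset T(I,I')^\circ.$$

Every member of $\mathcal J(u)$ containing $I$ belongs to $\mathcal B$. We may therefore apply Corollary 2.1 to $M^T$, with $\mathbb R^n$ in place of $V$, to obtain $d=0$. Thus $sw^*-Mx^0\in N_I$ for arbitrarily large $s$, whence $w^*\in N_I$. This gives $F(I,u)\subset F(G,u)$, so $I=G$.

Conversely, $x^0=d_G(u,0)$ belongs to the affine set $F(G,u)$, and $sw^*-Mx^0\in\operatorname{ri}N_G$ for large $s$. For large $s$, therefore, $sw^*$ has exactly one preimage, and it is interior to $C_G$. $\square$

For $V=W=\mathbb R^n$ the set $Z$ is empty. Theorems 3.1 and 3.2 then give the sufficiency part of the homeomorphism theorem of [13], which we have not used.

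**4. Necessity of the sign condition.** A failure of (D) is always visible in one face, or in one face together with a facet of it.

LEMMA 4.1 *If (D) fails, there are $u\in U$, sets $I\subset I'$ in $\mathcal J(u)$ with $I\in\mathcal B$, and nonzero vectors $y,h\in T:=T(I,I')$ such that $M^Ty\in T^\circ$ and $Mh\in T^\circ$.*

PROOF. Let $\sigma_0$ be the sign of the determinant of the section of $M$ in $\ker A$. Some $I\in\mathcal B$ has $\sigma(I)=0$ or $\sigma(I)\ne\sigma_0$. Choose one with $\dim H_I$ least, and choose $u\in U$ with $I\in\mathcal J(u)$.

If $\sigma(I)=0$, take $I'=I$, and let $y$ and $h$ be left and right null vectors of the section.

Otherwise $H_I\ne\ker A$, so $F(I,u)$ has a facet $F(I',u)$. We have $I'\in\mathcal B$, and minimality gives $\sigma(I')=\sigma_0=-\sigma(I)\neq0$. The cone $T$ is a halfspace of $H_I$ bounded by $H_{I'}$. Because $\sigma(I')\ne0$, there are $y,h\in T\setminus H_{I'}$ with $M^Ty$ and $Mh$ orthogonal to $H_{I'}$. By (3), $\langle y,My\rangle$ and $\langle h,Mh\rangle$ are negative. Hence $M^Ty$ and $Mh$ lie in $T^\circ$. $\square$

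PROPOSITION 4.1 *If (D) fails, there are $u\in U$ and a nonempty open set $W_0\subset W$, with $W_0+V=W_0$, such that on each coset of $V$ in $W_0$ the multifunction $X(u,\cdot)$ fails to be inner semicontinuous and has a value containing two points.*

PROOF. Use the data of Lemma 4.1, and put $W_0=W\cap(V+\operatorname{ri}N_I)$. This set is open because $I$ is transversal, and nonempty because the open set $W$ meets $N_I$. Each of its cosets contains some $\nu\in\operatorname{ri}N_I$. Take $x\in S(u)$ with active set $I'$, and put $w=Mx+\nu$. Then $x\in X(u,w)$.

As $0\ne y\in H_I$, we have $y\notin K$. Choose $v\in V$ with $\langle y,v\rangle>0$. Suppose that $\epsilon_j\downarrow0$, $x_j\in X(u,w+\epsilon_jv)$, and $x_j\to x$. We may assume that the $x_j$ have a common active set $E\subset I'$. The vectors $\nu_j=w+\epsilon_jv-Mx_j$ lie in $N_E$ and converge to $\nu$, so $\nu\in N_E$. Thus $x_j$ maximizes $\langle\nu,\cdot\rangle$ over $S(u)$, which gives $x_j\in F(I,u)$ and $x_j-x\in T$. Since $\nu_j\in N_{I'}\subset T^\circ$ and $\nu\perp y$,

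$$0<\epsilon_j\langle y,v\rangle=\langle M^Ty,x_j-x\rangle+\langle y,\nu_j\rangle\le0.$$

This contradiction shows that inner semicontinuity fails.

For small $\epsilon>0$ we have $x+\epsilon h\in F(I,u)$. We also have $\nu+\epsilon Mh\in N_{I'}$, because $Mh\in H_I^\perp+N_{I'}$ and $\nu\in\operatorname{ri}N_I$. Hence both $x$ and $x+\epsilon h$ belong to $X(u,w+\epsilon Mh)$. $\square$

We can now state the main result.

THEOREM 4.1 *Let $V\supset\operatorname{range}M$ be a subspace satisfying (4), let $U\subset\operatorname{dom}S$ be convex, and let $W$ be open with $W+V=W$. The following are equivalent:*

*(i) Condition (D) holds.*

*(ii) For each $w\in W$, $X$ is Lipschitzian on $U\times(w+V)$.*

*(iii) For each $u\in U$ and almost every $w\in W$, $X(u,\cdot)$ is inner semicontinuous on $w+V$.*

*(iv) For each $u\in U$ and each $w\in W\setminus Z$, (1) has at most one solution.*

*When they hold, the number $\kappa$ in (11) is the least constant valid in (ii) for all $w\in W$. Likewise $\kappa_0$ is the least Lipschitz constant on $U$ common to all $X(\cdot,w)$, $w\in W$.*

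PROOF. Theorems 3.1 and 3.2 show that (i) implies (ii) and (iv), and plainly (ii) implies (iii). If (i) fails, Proposition 4.1 contradicts both (iii) and (iv), since $W_0$ has positive measure and contains a coset disjoint from $Z$.

It remains to bound the constants from below. Take $u,u',v,I$ as in (11), and write $\delta=u'-u$ and $d=d_I(\delta,v)$. The nonempty open set $W\cap(V+\operatorname{ri}N_I)$ is not contained in $Z$, so there is $\nu\in(W\cap\operatorname{ri}N_I)\setminus Z$. Let $x\in S(u)$ have active set $I$, and put $w=Mx+\nu$. By (5), $x+td\in X(u+t\delta,w+tv)$ for small $t\ge0$. By (iv) these solution sets are singletons. Any valid constant is therefore at least $\|d\|/\|(\delta,v)\|$. Taking $v=0$ gives the assertion about $\kappa_0$. $\square$

If $U$ permits translations, the constant term need not be perturbed at all. This answers the question of Section 1.

COROLLARY 4.1 *In Theorem 4.1 let $V=\operatorname{range}M$, and suppose that $U+\operatorname{range}A=U$. Then (D) is equivalent to each of the following:*

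*(i) For each $w\in W$, $X(\cdot,w)$ is Lipschitzian on $U$.*

*(ii) For almost every $w\in W$, $X(\cdot,w)$ is inner semicontinuous on $U$.*

*(iii) For almost every $w\in W$, none of the sets $X(u,w)$, $u\in U$, has more than one point.*

PROOF. Condition (D) implies all three statements by Theorem 4.1. Conversely, for each $b\in\mathbb R^n$,

$$X(u+Ab,w)=b+X(u,w-Mb).$$

Thus both failures described in Proposition 4.1 occur for $X(\cdot,w)$ on $u+\operatorname{range}A$, for every $w\in W_0$. $\square$

Example 2.1 showed that the condition is not invariant under transposition. When every right-hand side is allowed, it is equivalent to a uniqueness property of the transposed problem.

COROLLARY 4.2 *Suppose that $\ker M^T\cap\ker A=\{0\}$. The following are equivalent:*

*(i) For each $w\in\mathbb R^n$, $X(\cdot,w)$ is Lipschitzian on $\operatorname{dom}S$.*

*(ii) The sign $\sigma(I)$ has one nonzero value for all $I\subset\{1,\dots,m\}$ with $H_I\cap\ker M^T=\{0\}$.*

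*(iii) For each $u$ and $w$, the vector $M^Tx$ is the same for all solutions $x$ of $0\in M^Tx-w+N_{S(u)}(x)$.*

PROOF. Take $V=\operatorname{range}M$, $U=\operatorname{dom}S$, and $W=\mathbb R^n$. Each $I$ is the active set of the origin when $u_i=0$ for $i\in I$ and $u_i=1$ otherwise. So (ii) is (D), and it is equivalent to (i) by Corollary 4.1.

If (ii) fails, repeat the last paragraph of the proof of Proposition 4.1 with $M^T$ and $y$ in place of $M$ and $h$. This gives two solutions $x$ and $x+\epsilon y$ of a transposed problem. As $M^Ty\ne0$, (iii) fails.

Suppose that (ii) holds. Let $x^1$ and $x^2$ solve one transposed problem, with multipliers $\lambda^1,\lambda^2\ge0$. For $y=x^1-x^2$ we have

$$M^Ty=\sum_{i=1}^m(\lambda^2_i-\lambda^1_i)a_i.$$

If $\langle a_i,y\rangle>0$ then $\lambda^2_i=0$, and if $\langle a_i,y\rangle<0$ then $\lambda^1_i=0$. Form $\tilde A$ by changing the signs of the rows with $\langle a_i,y\rangle>0$. This changes no $H_I$, so $M$ is coherent on every face of the cone $\{x\mid\tilde Ax\le0\}$. In that cone let $J$ be the active set of $y$, and let $I=\{1,\dots,m\}$ be that of the origin. Then $y\in T(J,I)$, and the signs just noted show that $M^Ty\in T(J,I)^\circ$. Corollary 2.1, applied with $\tilde A$, gives $M^Ty=0$. $\square$

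Two special cases connect this with earlier work. First, let the constraints be lower bounds on all the variables. Then (ii) says that a principal minor of $M$ is positive whenever the corresponding rows of $M$ are linearly independent; that is, $M$ is *row adequate*. In this case the equivalence of (ii) and (iii) is the classical uniqueness theorem for adequate matrices, which goes back to Ingleton [7]; see [2, Section 3.4]. The equivalence with (i) characterizes row adequacy by a property of the problem defined by $M$ itself.

Second, a matrix is cocoercive exactly when $\langle y,My\rangle>0$ for all $y\notin\ker M^T$. Such a matrix is positive definite on every transversal subspace, so it satisfies (ii). Assumption (4) is no restriction here, because $\ker M^T=\ker M$ and the subspace $\ker M\cap\ker A$ can be factored out. This recovers the Lipschitz continuity proved in [9, 11, 14]. Conversely, every line is an $H_I$ for some $A$ of rank $n$. Hence a matrix satisfying (i) for every such $A$ is cocoercive, even if it is not assumed to be monotone.

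**5. Nonlinear variational inequalities with values in a subspace.** Condition (D) is open in the space of matrices whose range lies in $V$. It therefore applies to nonlinear functions with values in $V$. An example of such a function is the vector of path costs in a traffic network, each path cost being a sum of arc costs.

Keep $V$, $U$, and $W$ as in Theorem 4.1, and fix $w\in W$. Let $R\subset\mathbb R^j$ be convex, let $O\subset\mathbb R^n$ be open, and let $f:R\times O\to V$. Assume that $d_xf$ exists and is continuous on $R\times O$, and that $f(\cdot,x)$ is Lipschitzian with a constant $\phi$ independent of $x$. Put

$$Y(q,u)=\{x\in O\mid w\in f(q,x)+N_{S(u)}(x)\}.$$

THEOREM 5.1 *Under these assumptions the following hold.*

*(i) Let $(q_0,u_0)\in R\times U$ and $x_0\in Y(q_0,u_0)$. If $d_xf(q_0,x_0)$ satisfies (D), there are a neighborhood $D'$ of $x_0$ and a number $\lambda$ such that*

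$$Y(q,u)\cap D'\subset Y(q',u')+\lambda(\|u-u'\|+\phi\|q-q'\|)\mathbb B \tag{12}$$

*for all $(q,u)$ and $(q',u')$ in $R\times U$ near $(q_0,u_0)$.*

*(ii) Suppose that $R$, $U$, and $D=\bigcup_{u\in U}S(u)$ are compact, with $D\subset O$. If $d_xf(q,x)$ satisfies (D) for every $(q,x)\in R\times D$, then $Y$ is Lipschitzian on $R\times U$.*

PROOF. In either case the derivatives named in the hypothesis form a compact set. Among the matrices with range in $V$, this set has a compact neighborhood $\mathcal M$ on which (D) holds. There is $\lambda$ such that

$$\|d_I(\delta,v)\|\le\lambda(\|\delta\|+\|v\|)$$

for all matrices in $\mathcal M$ and all $I\in\mathcal B$, whenever the left side is defined.

In case (i), let $R'$ and $D'$ be small neighborhoods of $q_0$ in $R$ and of $x_0$. In case (ii), let $R'=R$ and $D'=D$. Choose $\rho>0$ so that $O'=D'+\rho\operatorname{int}\mathbb B$ lies in $O$ and $d_xf$ maps $R'\times O'$ into $\mathcal M$.

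Take $q,q'\in R'$ and $u,u'\in U$ such that

$$r:=\lambda(\|u-u'\|+\phi\|q-q'\|)<\rho.$$

Let $x\in Y(q,u)\cap D'$, and put $e=f(q',x)-f(q,x)\in V$. Then $x\in X_{f(q',\cdot)}(u,w+e)$. Apply Proposition 3.1 on $O'$, with $\delta=u'-u$, $v=-e$, and $Q=r\mathbb B$. It yields a point of $Y(q',u')$ within distance $r$ of $x$. This proves (12), and hence (i).

In case (ii), $D'$ contains every solution. Dividing a segment in $R\times U$ into pieces for which $r<\rho$, and applying (12) to each piece, completes the proof. $\square$

In comparison with [10, Theorem 5.2], the sections in nontransversal faces may here be singular, and the solutions need not be isolated. In exchange, the function must take its values in $V$, and transversal faces away from the base solution must also be tested.
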